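# How Much Can Selection Achieve under a Predefined Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that must sort its results by price can improve the page only by hiding items. We determine the worst-case limits of such selection for non-negative relevances and additive measures with non-increasing position discounts. For every log-convex discount, we find the largest ratio $G_n$ between the ideal ranking and the best selection of $n$ items, and we show that a relevance cutoff chosen for the list always comes within this ratio. For DCG with logarithmic or reciprocal discount, $G_n=(1+o(1))\ln\ln n$. Over all discounts, the largest ratio is exactly Landau's constant, $\frac1\pi\ln n+O(1)$.

We then bound local rules, which decide on each item separately. For log-convex discounts, we find their exact worst-case loss when they see an item's position and relevance, and relevances are unbounded and arbitrarily dependent. For both versions of DCG, rules that also see the multiset of all relevances can still lose a factor $(1-o(1))\ln\ln n$ to the best selection. No way of training them asymptotically improves on the guarantee of the cutoff.

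## 1. Introduction

Users of online shops and news feeds often ask for results ordered by price or by date. The order is then fixed, and the system chooses which items to display. Ustimenko et al. (2019) posed this as a learning problem, *learning to select with order* (LSO). Since candidates are spread over many machines, they train a *local* rule, which accepts or rejects an item from its features alone.

Their main baseline is the *cutoff*, which keeps the items whose relevance exceeds a threshold. They give a list on which the best selection beats the best cutoff by 9%. In their experiments, a query-dependent cutoff improves the production filter by 0.56%, their best rule improves it by 4.33%, and an oracle that sees the whole list improves it by 14.44%. This raises three questions. How much can any method gain over the cutoff? How close can a local rule get to the oracle? How much does the oracle itself lose because it cannot reorder?

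All three lead to one family of lists, illustrated in Table 1. Let position $j$ have weight $1/j$, and let the relevances in price order be $(5,6,12)$. A cheaper item adds exactly as much as it takes from the items that it pushes down. Hence no selection is better than the single best item. We prove that no list of three items loses more to the ideal ranking.

*Table 1.* **The worst list of three items for the discount $1/j$**

| | Last item | Last two | All items | Ideal ranking |
|---|---|---|---|---|
| Relevances | 12 | 6, 12 | 5, 6, 12 | 12, 6, 5 |
| Quality | 12 | 12 | 12 | 50/3 |

**Our contributions**, for additive measures and non-negative relevances, are as follows.

(1) For each log-convex discount and each length $n$, we find the worst ratio $G_n$ of the ideal ranking to the best selection. The best cutoff has the same worst ratio, so no method gains more than a factor $G_n$ over it (Section 4.1).

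(2) We find the worst ratio over all non-increasing discounts. It is Landau's constant. The proof rests on a sharp inequality for the autoconvolution of a monotone sequence (Section 4.2).

(3) For log-convex discounts and unrestricted distributions of lists, we find the exact worst ratio of the oracle to the best local rule that sees position and relevance (Section 5.1).

(4) For untruncated DCG and its reciprocal-rank version, we construct distributions on which the oracle beats the best cutoff by $(1-o(1))G_n$. It beats local rules by the same factor, even if they also see the multiset of relevances (Section 5.2).

## 2. Problem Setting

### 2.1. Measures and Benchmarks

A list $L$ consists of items sorted by an attribute, which we call the price. Their relevances are $r_1,\dots,r_n\ge0$. A *discount* is a sequence $1=w_1\ge w_2\ge\dots\ge0$. It defines
$$Q(r_1,\dots,r_k)=\sum_{j=1}^k w_jr_j,\qquad W_k=\sum_{j=1}^k w_j .$$
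A discount is *log-convex* if it is positive and $w_{j+1}/w_j$ is non-decreasing. The three additive measures named by Ustimenko et al. have this property:

- DCG, with $w_j=1/\log_2(j+1)$;
- DCG-RR, their training objective, with $w_j=1/j$;
- RBP, with $w_j=\gamma^{j-1}$ and $0<\gamma<1$.

Let $\mathrm{Ideal}(L)$ be the quality of $L$ sorted by decreasing relevance, and let $\mathrm{Oracle}(L)$ be the largest quality of a sublist in the given order. Let $\mathrm{Cut}(L)$ be the largest quality of a sublist $\{i:r_i\ge t\}$, over all $t$. Let $\mathrm{Top}(L)$ be the largest quality of the sublist of the $k$ most relevant items, over all $k$, with ties broken in any fixed way. Then
$$\mathrm{Cut}\le\mathrm{Top}\le\mathrm{Oracle}\le\mathrm{Ideal}.$$
Ratios are taken over lists with some positive relevance.

### 2.2. Local Rules

A local rule $F$ maps the features of one item to $\{0,1\}$, and $L^F$ is the sublist that it accepts. Its value on a distribution of lists is $\mathbb E\,Q(L^F)$.

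We always include the true relevance among the features and let $F$ be an arbitrary function chosen for the distribution. Our bounds therefore hold for every model class, loss and sample size. They also cover stochastic rules. Indeed, our examples have finite support and distinct feature vectors within each list, so a stochastic rule is a mixture of deterministic ones.

### 2.3. Analysis

Write $(a*c)_k=\sum_{j=1}^k a_jc_{k+1-j}$. This operation multiplies the power series $\sum a_jz^{j-1}$ and $\sum c_jz^{j-1}$, so it is commutative and associative. Let $\rho_1\ge\dots\ge\rho_n$ be the sorted relevances of $L$.

**Proposition 1** *In any order, the $k$ most relevant items have quality at least $(w*\rho)_k$. If the relevances are non-decreasing along $L$, then $\mathrm{Oracle}(L)=\max_{k\le n}(w*\rho)_k$.*

The first claim is the rearrangement inequality. For the second, note that the $j$-th item of any sublist of length $k$ has relevance at most $\rho_{k+1-j}$.

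Define the *renewal sequence* $u$ of the discount, and two constants, by
$$(w*u)_k=1\ \ (k\ge1),\qquad G_n=\sum_{j=1}^n w_ju_j,\qquad U_n=\sum_{j=1}^n u_j. \tag{1}$$
For DCG-RR, $u=(1,\frac12,\frac5{12},\frac38,\dots)$. Section A of the supplementary material proves the following.

**Proposition 2** *For every discount, $u_j\ge0$. If $w$ is log-convex, then $u$ is non-increasing and $G_n\le1+\ln\min\{W_n,1/w_n\}$.*

For log-convex $w$, the list $L_n^*=(u_n,\dots,u_1)$ therefore satisfies
$$\mathrm{Oracle}(L^*_n)=1,\qquad \mathrm{Ideal}(L^*_n)=G_n. \tag{2}$$
Table 1 shows $L_3^*$ multiplied by 12. Table 2 lists the constants, which are derived in Section A.

*Table 2.* **The two constants for standard measures**

| Measure | $G_n$ | $U_n$ |
|---|---|---|
| DCG | $(1+o(1))\ln\ln n$ | $(1+o(1))\log_2 n$ |
| DCG-RR | $(1+o(1))\ln\ln n$ | $(1+o(1))\,n/\ln n$ |
| RBP | $1+\gamma-\gamma^n$ | $1+(n-1)(1-\gamma)$ |

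## 3. Related Work

Spirin et al. (2015) compute the oracle by dynamic programming. Nardini et al. (2019; 2021) give faster approximate and exact algorithms, and the later paper also proves performance bounds for existing filtering heuristics. Their benchmark is the best selection. We know of no earlier determination of the worst-case ratio to the ideal ranking, or of the worst-case loss of the best cutoff.

For $w=(1,0,0,\dots)$, only the first accepted item counts, and LSO meets two classical subjects. In optimal stopping, a prophet can beat a gambler by a factor $n$ on dependent values (Hill & Kertz, 1992). In assortment optimization, Berbeglia & Joret (2020) give tight bounds for one threshold shared by all customers. Both use examples with exponentially growing values. We borrow that device for Theorem 3, where the new ingredient is the renewal weighting.

The monotonicity of $u$ is a theorem of Kaluza (1928). The proof of Theorem 4 uses a martingale argument for near-constancy at a random scale, an idea found in Drucker (2013) and Feige (2015). We need a multiplicative version of it.

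Our Lemma 1 bears on the autoconvolution conjecture of Schinzel & Schmidt (2002), which Matolcsi & Vinuesa (2010) disproved. One step of its proof is a sign-change argument of the kind standard in total positivity (Karlin, 1968).

## 4. Limits of All Selection Algorithms

### 4.1. The Exact Ratio for a Log-Convex Discount

**Theorem 1** *Let $w$ be log-convex. Over lists of length $n$,*
$$\max_L\frac{\mathrm{Ideal}(L)}{\mathrm{Oracle}(L)}=\max_L\frac{\mathrm{Ideal}(L)}{\mathrm{Cut}(L)}=G_n .$$
*A threshold that achieves $\mathrm{Ideal}(L)/G_n$ can be computed from the multiset of relevances alone.*

The lower bound is Equation 2. For the upper bound, take any non-negative sequence $a$ and put $M=\max_{k\le n}(w*a)_k$. Since $u\ge0$, Equation 1 gives
$$a_1+\dots+a_k=(u*(w*a))_k\le MU_k .$$
Multiply this by $w_k-w_{k+1}$ for $k<n$ and by $w_n$ for $k=n$, and add:
$$\sum_{j=1}^n w_ja_j\le G_n\max_{k\le n}(w*a)_k. \tag{3}$$
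With $a=\rho$, Proposition 1 yields $\mathrm{Ideal}\le G_n\,\mathrm{Top}$. Section B completes the proof by showing that the maximizing $k$ need not split a group of equal relevances. It also proves the following extension.

**Corollary 1** *If a log-convex discount is truncated at depth $k\le n$, the largest values of $\mathrm{Ideal}/\mathrm{Oracle}$ and $\mathrm{Ideal}/\mathrm{Top}$ both equal $G_k$. For Expected Reciprocal Rank (ERR), with arbitrary stopping probabilities as relevances, both suprema equal the constant $G_n$ of DCG-RR.*

For DCG, Equation 1 gives $G_{10}\approx1.75$. Selection can thus always reach a normalized DCG@10 of about 0.57, and no more can be guaranteed.

The gain of the oracle over the cutoff has the same order as $G_n$. On the list $(u_l,\dots,u_2,u_1,u_2,\dots,u_l)$, the oracle gets at least $G_l$. A cutoff keeps $(u_k,\dots,u_1,\dots,u_k)$ for some $k$ and gets
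$$1+\sum_{j=2}^k w_{k+j-1}u_j\le2 .$$
So the largest value of $\mathrm{Oracle}/\mathrm{Cut}$ lies between $G_{\lceil n/2\rceil}/2$ and $G_n$. For RBP, only $k=1$ and $k=l$ occur, and the largest value tends to $1+\gamma$. Theorem 4 removes the factor 2 asymptotically for DCG and DCG-RR.

### 4.2. The Worst Discount

Let
$$b_j=\binom{2j-2}{j-1}4^{1-j},\qquad \Lambda_n=\sum_{j=1}^n b_j^2=\frac1\pi\ln n+O(1).$$
The $b_j$ are the coefficients of $(1-z)^{-1/2}$, so $(b*b)_k=1$ for all $k$. The numbers $\Lambda_n$ are the constants of Landau (1913), which bound the partial sums of bounded power series.

**Theorem 2** *For every discount, log-convex or not, and every list of length $n$,*
$$\mathrm{Ideal}(L)\le\Lambda_n\,\mathrm{Top}(L).$$
*For $w=b$ and $L=(b_n,\dots,b_1)$, we have $\mathrm{Ideal}(L)=\Lambda_n\,\mathrm{Oracle}(L)$.*

Now both the discount and the list vary, and the extremal problem is no longer linear. We reduce it to the following lemma, proved in Section C.

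**Lemma 1** *Let $c_1\ge\dots\ge c_n\ge0$ satisfy $(c*c)_k\le1$ for all $k\le n$. Then $\sum_{j\le n}c_j^p\le\sum_{j\le n}b_j^p$ for every $p\ge1$.*

To derive the theorem, scale the relevances so that $\mathrm{Top}(L)=1$, and put $c_j=\sqrt{w_j\rho_j}$. This sequence is non-increasing. By the AM–GM inequality and Proposition 1,
$$(c*c)_k\le\sum_{j=1}^k\frac{w_j\rho_{k+1-j}+w_{k+1-j}\rho_j}{2}=(w*\rho)_k\le1 .$$
Hence $\mathrm{Ideal}(L)=\sum c_j^2\le\Lambda_n$. Since $b_{j+1}/b_j=1-\frac1{2j}$, the sequence $b$ is a log-convex discount. It is its own renewal sequence, so Equation 2 gives the equality case.

**A consequence for autoconvolutions** We have $\sum_{j\le n}b_j=2nb_{n+1}\le2\sqrt{n/\pi}$. The case $p=1$ therefore gives
$$2n\max_k(c*c)_k\ge\frac\pi2\Big(\sum_{j=1}^n c_j\Big)^2$$
for every non-increasing, non-negative $c$. This is the discrete form of the Schinzel–Schmidt conjecture. Although it fails for general non-negative sequences, it holds for non-increasing ones. We do not know of an earlier proof of this case.

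## 5. Limits of Local Rules

### 5.1. Position and Relevance as Features

**Theorem 3** *Let $w$ be log-convex, and let the features of item $i$ be $(i,r_i)$.*

*1) For every distribution of lists of length $n$, some local rule has value at least $\mathbb E\,\mathrm{Oracle}/U_n$.*

*2) For every $\varepsilon>0$, there is a finitely supported distribution of such lists on which every local rule has value at most $(1+\varepsilon)\,\mathbb E\,\mathrm{Oracle}/U_n$.*

The proof is in Section D. The example uses dependent relevances with an exponentially large range.

Accepting every item always earns at least $w_n\,\mathrm{Oracle}$. By Table 2, this trivial rule has the asymptotically best guarantee for DCG with these features. For DCG-RR, the loss is of order $n/\ln n$. By Theorem 1, one exact list-level feature, a suitable threshold, reduces both losses to $\ln\ln n+O(1)$.

### 5.2. Adding List-Level Features

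Ustimenko et al. add features that describe the relevances and prices of the whole list. The next theorem shows that even full knowledge of these two multisets does not asymptotically improve on the guarantee of the cutoff.

**Theorem 4** *Let $Q$ be untruncated DCG or DCG-RR, and let $n\to\infty$.*

*1) There is a distribution of lists of length $n$, all with prices $1,\dots,n$ and the same multiset of relevances, such that*
$$\mathbb E\,\mathrm{Oracle}\ge(1-o(1))\ln\ln n,\qquad \mathbb E\,\mathrm{Cut}\le1+o(1),\qquad \sup_F\mathbb E\,Q(L^F)\le1+o(1).$$
*Here $F$ sees the price, position and relevance of the item.*

*2) For each fixed $C$, the same three bounds hold for a distribution of lists with at most $n$ items, a common multiset of relevances, and integer prices from a much larger range. Here $F$ sees the price and relevance of the item, but not its position. It also sees $(\ln n)^C$ bits computed arbitrarily from the whole list and shared by all items.*

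A multiset that is common to all lists adds no information as a feature. So, by Theorem 1, the worst-case loss of local rules that see position, relevance and this multiset is $(1+o(1))\ln\ln n$.

In the construction (Section E), a few items come first, in roughly increasing order of relevance. The rest follow in roughly decreasing order, and the oracle keeps only these. The list is placed at a random location and scale on the price axis. A local rule that accepts many items of the second part then also accepts enough weak items of the first part to fill the top of the page.

The example also shows what information is missing. Given the exact price of the most relevant item, a local rule earns $(1-o(1))\ln\ln n$ on it, and so realizes the largest possible gain over the cutoff. One of the $AvPricePred$ features of Ustimenko et al. is trained to predict this price.

## 6. Conclusions

For log-convex discounts, one renewal sequence determines two worst-case losses: that of selection against ranking, and that of local rules with position and relevance against the oracle. Over all discounts, the first loss is Landau's constant. For DCG and DCG-RR, a guarantee asymptotically better than that of the cutoff requires features that link relevance to price across the list. A better loss or optimizer cannot supply it.

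These are worst-case results, and they do not predict the gain on a given data set. Theorem 4 is asymptotic, with slowly decaying error terms. The exact value of $\max\mathrm{Oracle}/\mathrm{Cut}$ for general finite $n$ remains open.

# Supplementary Material

## A. Proof of Proposition 2 and Table 2

Subtracting consecutive equations in (1) gives $u_1=1$ and $u_k=\sum_{j<k}(w_j-w_{j+1})u_{k-j}$. Hence $u\ge0$.

Let $w$ be log-convex and put $e_j=u_{j-1}-u_j$. The same subtraction gives $w_k=\sum_{j=2}^ke_jw_{k+1-j}$ for $k\ge2$. Thus $e_2=w_2$ and, for $k\ge2$,
$$e_{k+1}=\sum_{j=2}^k e_jw_{k+1-j}\Big(\frac{w_{k+1}}{w_k}-\frac{w_{k+2-j}}{w_{k+1-j}}\Big).$$
The brackets are non-negative, so all $e_j\ge0$ by induction. This is Kaluza's argument.

Since both sequences are non-increasing, $(w*u)_j=1$ implies $u_jW_j\le1$ and $w_jU_j\le1$. For $j\ge2$, we get
$$w_ju_j\le\frac{w_j}{W_j}\le\ln\frac{W_j}{W_{j-1}},\qquad w_ju_j\le\frac{u_j}{U_j}\le\ln\frac{U_j}{U_{j-1}} .$$
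Summing, and using $U_n\le1/w_n$, proves the proposition. ∎

**Table 2** For DCG and DCG-RR, the proposition gives $G_n\le\ln\ln n+O(1)$. The matching lower bound follows from Theorems 1 and 4, whose proofs do not use the table.

Summing the equations in (1) gives $n\le W_nU_n$ and $W_mU_n\le n+m$ for all $m$. For DCG, both $n/W_n$ and $1/w_n$ are asymptotic to $\log_2n$. For DCG-RR, take $m=\lceil n/\ln n\rceil$. For RBP, substitution in (1) shows that $u_j=1-\gamma$ for $j\ge2$.

## B. Proofs for Section 4.1

**End of the proof of Theorem 1** Put $q=w*\rho$ and $q_0=0$. Let $\rho_s=\dots=\rho_t$ be a maximal run of equal values. For $s-1\le k<t$,
$$\frac{q_{k+1}-q_k}{w_{k+1}}=\rho_1-\sum_{j=2}^{s}(\rho_{j-1}-\rho_j)\frac{w_{k+2-j}}{w_{k+1}} .$$
By log-convexity, the right side is non-decreasing in $k$. So the maximum of $q$ on $\{s-1,\dots,t\}$ is attained at an endpoint. Consequently, some maximizer $k$ of $q$ ends a run. The threshold $\rho_k$ keeps exactly the $k$ most relevant items, and it earns at least $q_k\ge\mathrm{Ideal}(L)/G_n$. It depends only on $\rho$. ∎

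**Proof of Corollary 1** For a truncated discount, apply (3) with $n=k$ to the $k$ largest relevances. The list $L_k^*$, padded with zeros, shows tightness.

For ERR, let $w_j=1/j$ and $P_l=1-\prod_{i\le l}(1-r_i)$. A list of length $k$ has
$$\mathrm{ERR}=\sum_{l<k}(w_l-w_{l+1})P_l+w_kP_k .$$
Put $a_j=\rho_j\prod_{i<j}(1-\rho_i)$, so that $\mathrm{Ideal}=\sum w_ja_j$. In any order of the $k$ most relevant items,
$$P_l\ge1-\prod_{i=k-l+1}^k(1-\rho_i)\ge\sum_{i=k-l+1}^k a_i .$$
Their ERR is therefore at least $(w*a)_k$, and (3) gives the upper bound.

For tightness, multiply $L_n^*$ by $\eta\to0$. The ERR of each sublist and each reordering is then $\eta$ times its original DCG-RR, plus $O(\eta^2)$. ∎

## C. Proof of Lemma 1

It suffices to treat $p>1$, since $p=1$ follows by a limit. The feasible set is compact. Let $c$ maximize $\sum c_j^p$, and suppose that $c\ne b$.

Put $\delta=c-b$ and $a=c+b$. The sequence $a$ is positive and non-increasing, and the $k$-th constraint reads $(\delta*a)_k\le0$. Let $s$ be the first index with $\delta_s\ne0$. Since $(\delta*a)_s=\delta_sa_1$, we have $\delta_s<0$, and constraint $s$ is strict.

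If $s>1$, then $c_s<b_s<b_{s-1}=c_{s-1}$. A small increase of $c_s$ thus preserves monotonicity. It does not affect the constraints $k<s$.

**Case 1: $s=n$ or $c_{s+1}=0$.** Then $\delta_j<0$ for all $j\ge s$, so every constraint $k\ge s$ is strict. We can increase $c_s$, contradicting maximality.

**Case 2: $c_{s+1}>0$.** Let $t$ be the last index with $c_t=c_{s+1}$. We claim that the constraints $s\le k<t$ are strict.

Put $e_j=\delta_j-\delta_{j-1}$, with $\delta_0=0$, and $A_l=a_1+\dots+a_l$. Summation by parts gives
$$(\delta*a)_k=\sum_{j=s}^k e_jA_{k+1-j}.$$
We have $e_s<0$, and $e_j=b_{j-1}-b_j>0$ for $s+2\le j\le t$. So there is $h\in\{s,s+1\}$ with $e_j\le0$ for $s\le j\le h$ and $e_j>0$ for $h<j\le t$.

Suppose that $(\delta*a)_k=0$ for some $s<k<t$. The ratios
$$\beta_j=\frac{A_{k+2-j}}{A_{k+1-j}}=1+\frac{a_{k+2-j}}{A_{k+1-j}}\qquad(s\le j\le k)$$
are non-decreasing in $j$. Hence $\beta_je_j\ge\beta_he_j$ for all these $j$, and
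$$(\delta*a)_{k+1}=\sum_{j=s}^k\beta_je_jA_{k+1-j}+e_{k+1}a_1\ge\beta_h(\delta*a)_k+e_{k+1}a_1>0 .$$
This violates constraint $k+1$ and proves the claim.

Now obtain $c'$ from $c$ by adding $\eta$ to $c_s$ and subtracting $\eta$ from $c_t$. For small $\eta>0$, the sequence $c'$ is non-negative and non-increasing. By the claim, it satisfies the constraints $k<t$. For $k\ge t$, the sequence $v=c+c'$ is non-increasing, so
$$(c'*c')_k-(c*c)_k=((c'-c)*v)_k=\eta\,(v_{k+1-s}-v_{k+1-t})\le0 .$$
Thus $c'$ is feasible. Since $c_s\ge c_t$ and $x^p$ is strictly convex, $c'$ has a larger objective. This contradiction shows that $c=b$. ∎

## D. Proof of Theorem 3

1) Let $F_s$ accept the positions $i\ge s$. On every list,
$$\sum_{s=1}^n u_sQ(L^{F_s})=\sum_{i=1}^n r_i\sum_{s\le i}u_sw_{i+1-s}=\sum_{i=1}^nr_i\ge\mathrm{Oracle}(L).$$
Take expectations and choose the best $s$.

2) Fix $M>1$. Draw $\tau\in\{1,\dots,n\}$ with $\Pr(\tau=i)=u_{n+1-i}M^{-i}/Z$, where $Z$ normalizes. Put $r_j=M^j$ for $j\le\tau$ and $r_j=0$ otherwise. Keeping item $\tau$ alone shows that $Z\,\mathbb E\,\mathrm{Oracle}\ge U_n$.

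Given $F$, let $S=\{j:F(j,M^j)=1\}$, and let $\ell(i)$ be the number of elements of $S$ up to and including $i$. When $\tau=i$, the items before $i$ have total relevance at most $M^i/(M-1)$. Hence
$$Z\,\mathbb E\,Q(L^F)\le\sum_{i\in S}u_{n+1-i}w_{\ell(i)}+\frac{U_n}{M-1}.$$
The sum is the quality of a sublist of $L_n^*$, so it is at most 1 by (2). Take $M=1+U_n/\varepsilon$. ∎

## E. Proof of Theorem 4

Throughout, $n$ is large, and all error terms are uniform over rules.

**Construction** Put
$$\lambda=\ln\ln n,\qquad\varepsilon=1/\lambda,\qquad m=\lceil e^{\lambda^2}\rceil,\qquad N_l=m^{(1+\varepsilon)^l}.$$
Let $g$ be the largest index with $N_g\le\sqrt n$, and put $J=2g$. Then $g=O(\lambda^2)$ and $\ln\ln N_g=\lambda-O(1)$.

The items are the integers $j\in(m,N_g]$. *Group* $l$ consists of those in $(N_{l-1},N_l]$. Item $j$ has relevance
$$r(j)=\frac1{j\ln2}\ \text{ for DCG},\qquad r(j)=\frac1{\ln j}\ \text{ for DCG-RR}.$$
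Every sublist has quality at most $\sum_{i\le n}w_i\,r(i+1)=O(\lambda)$.

Group $l$ has a *front digit* $g+1-l$ and a *back digit* $g+l$. Fix a depth $D$. Draw $h$ uniformly from $\{0,\dots,D-1\}$, and then a uniform string $v\in[J]^h$.

Each item $j$ independently takes the front digit of its group with probability $\varepsilon$, and the back digit otherwise. It forms a string $x\in[J]^D$ from $v$, this digit, and independent uniform further digits. Its price is $(x,j)$, and prices are ordered lexicographically. The list thus consists of the front items of groups $g,\dots,1$, followed by the back items of groups $1,\dots,g$.

**Step 1: the oracle** Keep the back items.

For DCG, a kept item $j$ of group $l$ has position at most $N_l\le j^{1+\varepsilon}$. Its weight is therefore at least $w_j/(1+\varepsilon)$.

For DCG-RR, lower each relevance in group $l$ to $1/\ln N_l\ge r(j)/(1+\varepsilon)$. The order within a group no longer matters, so we may assume that item $j$ has position at most $j$.

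In both cases,
$$\mathbb E\,\mathrm{Oracle}\ge\frac{1-\varepsilon}{1+\varepsilon}\sum_{m<j\le N_g}\frac1{j\ln(j+1)}=(1-o(1))\lambda. \tag{4}$$

**Step 2: blocked selections** Consider a selection of $k$ items and put $\kappa=\lceil k^{1-3\varepsilon}\rceil$. Call it *blocked* if $k\le m$, or if each of its first $\kappa$ items has index $j\ge\kappa$. We show that a blocked selection has quality at most $1+o(1)$.

As $j\to\infty$, the product $r(j)W_j$ tends to 0 for DCG and to 1 for DCG-RR. If $k\le m$, the quality is at most $r(m)W_m$, and we are done.

Otherwise $\kappa\ge m^{1-3\varepsilon}\to\infty$. By rearrangement, the quality is at most
$$r(\kappa)W_\kappa+\sum_{i=1}^k w_{\kappa+i}\,r(m+i).$$
For DCG, the sum is at most $w_\kappa\log_2(1+k/m)\le1/(1-3\varepsilon)$. For DCG-RR, its terms with $i\le\kappa$ add up to at most $1/\ln m$, and the others add up to at most $\ln(k/\kappa)/\ln\kappa\le3\varepsilon/(1-3\varepsilon)$. In both cases, the total is at most $1+o(1)$.

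**Step 3: acceptance rates rarely drop** Fix a rule $F$ of price and relevance. For a string $v$, let $p_j(v)$ be the fraction of strings $x\in[J]^D$ extending $v$ for which $F$ accepts price $(x,j)$ with relevance $r(j)$. Let $\mu_l(v)$ be the sum of $p_j(v)$ over group $l$. Both quantities equal the average of their values at the $J$ extensions $v\sigma$ of $v$ by one digit.

Call $v$ *steep* if, for some group $l$ and digit $\sigma$,
$$\mu_l(v)\ge\sqrt m\qquad\text{and}\qquad\mu_l(v\sigma)\le\mu_l(v)^{1-\varepsilon}.$$
We claim that
$$\Pr(v\text{ is steep})=O(\lambda^6/D). \tag{5}$$

Let $\psi(y)=\ln\ln(y+e)$. This function is non-negative, increasing and concave for $y\ge0$. Write $y=\mu_l(v)$ and $y_\sigma=\mu_l(v\sigma)$, and define
$$\Delta_l(v)=\psi(y)-\frac1J\sum_\sigma\psi(y_\sigma)=\frac1J\sum_\sigma\big[\psi(y)+\psi'(y)(y_\sigma-y)-\psi(y_\sigma)\big].$$
The expectations of the first expression telescope over $h$, so $\mathbb E\,\Delta_l(v)\le\psi(n)/D$.

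Each bracket is non-negative by concavity. If $y\ge\sqrt m$ and $y_\sigma\le y^{1-\varepsilon}$, its bracket is at least
$$\ln\ln y-\frac1{\ln y}-\ln\big((1-\varepsilon)\ln y+1\big)\ge\varepsilon-\frac2{\ln y}\ge\frac\varepsilon2 .$$
Then $\Delta_l(v)\ge\varepsilon/(2J)$. By Markov's inequality and a union bound over groups, $v$ is steep with probability at most $2gJ\psi(n)/(\varepsilon D)$. This proves (5).

**Step 4: otherwise the selection is almost always blocked** Condition on a string $v$ that is not steep. The items are now independent. For a sum $X$ of independent indicators, we use the Chernoff bounds
$$\Pr(X\ge R)\le2^{-R}\ \text{ for }R\ge6\,\mathbb EX,\qquad \Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.$$

Let group $l$ have the largest value $y=\mu_l(v)$. Since $p_j(v\sigma)\le Jp_j(v)$, the number $k$ of accepted items has mean at most $gJy$. If $y<\sqrt m$, then $k\le m$ except with probability $2^{-m}$.

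Suppose that $y\ge\sqrt m$. The number $X$ of accepted front items of group $l$ has mean at least $\varepsilon y^{1-\varepsilon}$, because $v$ is not steep. Also, $y^\varepsilon\ge e^{\lambda/2}$ exceeds both $6gJ$ and $2/\varepsilon$. Therefore, except with probability $e^{-m^{1/3}}$,
$$k\le y^{1+\varepsilon}\qquad\text{and}\qquad X\ge y^{1-2\varepsilon}\ge k^{1-3\varepsilon}.$$
Then $X\ge\kappa$, so the first $\kappa$ accepted items are front items of groups $l,\dots,g$. Since $y\le N_l$, their indices exceed
$$N_{l-1}\ge y^{1/(1+\varepsilon)}\ge k^{1-3\varepsilon}.$$
The selection is blocked.

**Step 5: conclusion** For any $K$ rules, Steps 2–4 and a union bound give
$$\mathbb E\max_{a\le K}Q(L^{F_a})\le1+o(1)+O(\lambda)\,K\Big(\frac{\lambda^6}D+e^{-m^{1/3}}\Big). \tag{6}$$
A cutoff ignores prices, so no string is steep for it, and the term $\lambda^6/D$ disappears. There are at most $n$ distinct cutoffs, and $m^{1/3}$ exceeds every fixed power of $\ln n$. Hence $\mathbb E\,\mathrm{Cut}\le1+o(1)$ for every $D$.

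For part 1, take $D=\lceil\lambda^8\rceil$ and $K=1$. There are at most $J^D\sqrt n\le n$ possible prices. Number them in order, and fill every unused price in $\{1,\dots,n\}$ with an item of relevance zero. Price now equals position. Removing zero items from a selection never lowers its quality, so all three bounds remain valid.

For part 2, a rule that reads $B\le(\ln n)^C$ shared bits acts on each list as one of $K=2^B$ fixed rules. Take $D=\lceil2^{(\ln n)^C}\lambda^8\rceil$, number the prices in order, and add no zero items. Equation 6 gives the claim. ∎

**The remark after Theorem 4** Accept the items of positive relevance whose price is at least that of the most relevant item. This keeps some items of group 1, followed by exactly the back items of the other groups. Step 1 applies with the sum in (4) restricted to $j>N_1$, and it again gives $(1-o(1))\lambda$.
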